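# Hitting an Exact Target by Any Deadline: A Fully Polynomial Approximation Scheme for Finite MDPs With a Fixed Discount Factor Below One

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the largest probability with which the discounted reward of a Markov decision process reaches a target $x$ by a deadline $n\le\infty$. The model is finite, its data are rational, and rewards may have either sign. For a discount factor $\beta<1$, we prove that the optimality recursion can be stopped after a number of iterations that depends neither on $n$ nor on the transition probabilities. The error is at most $\varepsilon$ at all rational targets of bounded denominator, apart from $O(N/\varepsilon)$ state–target pairs, where $N$ is the number of states. We then compute the optimal probability, and a policy, within relative error $\varepsilon$ and without relaxing the target. The running time is polynomial in the input length, $1/\varepsilon$ and $\min\{n,1/(1-\beta)\}$, with $n$ infinite or written in binary. For $\beta<1$, the same bounds hold for approximating the optimal probability that the total discounted reward meets a threshold.**

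***Index Terms*—Approximation scheme, infinite horizon, Markov decision processes, probability criterion, target hitting time.**

## I. Introduction

This paper concerns a decision maker who wants the accumulated discounted reward of a *Markov decision process* (MDP) to reach a target $x$ within $n$ stages, with the largest possible probability. Boda, Filar, Lin, and Spanjers [1] used this criterion to model early retirement. Their main theorem obtains the optimal value from $n$ iterations of an operator acting on functions of the state and the remaining target, and shows that a deterministic Markov policy attains it. That theorem treats finite $n$ only, and the iterates may have exponentially many jumps. The grid method offered in [1] as a remedy has no error bound.

The criterion belongs to the line of threshold problems studied by White [2] and by Wu and Lin [3]. For short horizons, the rounding of monotone functions developed in [4] (see also [5]) gives approximations in time polynomial in $n$. For the infinite discounted horizon, the available MDP algorithms move the target. Brázdil *et al.* [6] allow extra initial wealth, Randour, Raskin, and Sankur [7] allow a gap around the threshold, and both methods take time exponential in the input length. Uniform error bounds for return distributions are obtained in [8] under continuity assumptions.

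The closest work at the exact threshold is that of Bertrand *et al.* [9], who note that the algorithmic side of [2] and [3] had been left open. For Markov chains, they approximate the threshold probability to any precision, by enumerating paths and computing the atom at the threshold in pseudo-polynomial time. We know of no earlier polynomial-time approximation at the exact threshold over an infinite discounted horizon, even for chains.

More precisely, we consider finite models with rational data and prove two results. Theorem 1 says that, for $\beta<1$, a short run of the recursion in [1] serves all later deadlines, including $n=\infty$, except at a small computable set of state–target pairs. Theorem 2 handles the exceptions and yields an approximation scheme with relative error. It is fully polynomial for each fixed $\beta<1$, and its cost is polynomial in $1/(1-\beta)$.

The main idea is as follows. Stopping the recursion is harmful only while the remaining target stays in one of a few tiny intervals where the value drops sharply. Monotonicity bounds the number of these intervals independently of their length. We can therefore make them so short that a rational target of bounded denominator cannot remain in them for long unless it is exactly the value of a short, eventually periodic reward sequence.

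Several auxiliary devices are borrowed. Denominators of eventually periodic sums are used in [9]–[11], and the rounding in Section II-B follows [4]. The random deadline in Section II-D follows Carr [12], and the increment bound used with it has a Markov chain counterpart in [13]. Section III gives an application and an example, and Section IV discusses sharpness.

## II. Background and Main Results

### A. Model Description

The state space $S$ has $N$ elements, and the action sets $A(i)$ and the reward set are finite. Action $a$ in state $i$ produces the next state $j$ and the reward $r$ with probability $p^a_{ijr}$. We call $(j,r)$ an *outcome* of $a$ if this probability is positive, and write $p_*$ for the least positive transition probability.

The discount factor is $\beta=b/d\in(0,1]$, in lowest terms. After scaling the rewards and the target, we may assume that all rewards are integers of absolute value at most $R$, where $R\ge1$. For $\beta<1$ put $\Lambda=R/(1-\beta)$, and note that $1/(1-\beta)\le d$.

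Policies may use the whole history and private randomization. A *finite-memory policy* is one implemented by a finite automaton that reads the outcomes. Let
$$W_k=\sum_{t=1}^k\beta^{t-1}r_t,\qquad \tau(x)=\inf\{k\ge0:W_k\ge x\},$$
$$V_n(i,x)=\sup_\pi P_\pi(\tau(x)\le n\mid i_1=i).$$
For a random time, "$\le\infty$" will always mean "finite." For $x>0$, the *risk* $1-V_n$ is the function $G_n^*$ of [1].

A *hybrid state* is a pair $e=(i,x)$. Its *successor* under the outcome $(j,r)$ is $(j,(x-r)/\beta)$, and it is *finished* if $x\le0$. Define $Tu=1$ at finished states, and elsewhere
$$Tu(i,x)=\max_{a\in A(i)}\sum_{j,r}p^a_{ijr}\,u\big(j,(x-r)/\beta\big).$$
In this notation, the optimality equation of [1, Theorem 1] reads
$$V_0(i,x)=\mathbf 1\{x\le0\},\qquad V_n=TV_{n-1}\quad(1\le n<\infty).\tag{1}$$

Exchanging the suprema over $n$ and $\pi$ gives $V_n\uparrow V_\infty$. Hence $V_\infty=TV_\infty$, because the model is finite. All these functions are nonincreasing in $x$. If $\beta<1$, then $W_k\le W_m+\beta^m\Lambda$ for $k\ge m$, and so
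$$V_\infty(i,x+\beta^m\Lambda)\le V_m(i,x).\tag{2}$$

We use two standard facts.

- **(F1)** Suppose that a finite MDP pays an amount in $[0,1]$ on entering a terminal state, and pays nothing if it never terminates. Then it has an optimal deterministic stationary policy. For rational data, the value and such a policy are computable in polynomial time. This is maximal reachability [14, Sec. 10.6], with each payoff read as a probability of moving to the goal.
- **(F2)** A fraction of least denominator in a closed interval with rational endpoints is computable in polynomial time by continued fractions [15, Ch. 5].

### B. Finite Horizon Model

Fix an integer $h\ge1$ and a number $\theta\in(0,1]$ whose reciprocal is an integer. Put $\eta=2^{1-h}$ and $\kappa=1+\theta$.

*Definition 1:* For $f,g\in[0,1]$ and $\mu\ge1$, write $f\preceq_\mu g$ if
$$f+\eta\le\mu(g+\eta)\quad\text{and}\quad 1-g+\eta\le\mu(1-f+\eta).\tag{3}$$
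The *$\theta$-levels* are the numbers in $[0,1]$ of the form $\eta(\kappa^j-1)$ or $1-\eta(\kappa^j-1)$, for $j=0,1,\dots$. Let $\lfloor f\rfloor_\theta$ be the largest level not exceeding $f$.

*Lemma 1:*

i) If $f\le g$, then $f\preceq_\mu g$ for every $\mu\ge1$. If $f\preceq_\mu g\preceq_\nu g'$, then $f\preceq_{\mu\nu}g'$.

ii) The relation $\preceq_\mu$ is preserved by expectations and suprema. In particular, if $u\preceq_\mu u'$ at all successors of $e$, then $Tu(e)\preceq_\mu Tu'(e)$.

iii) There are at most $4h/\theta$ levels, and $f\preceq_\kappa\lfloor f\rfloor_\theta$.

*Proof:* Part i) is immediate. Each inequality in (3) bounds $g$ from below by an increasing affine function of $f$, which gives ii).

A level has $\kappa^j\le1+1/\eta\le2^h$. Since $\kappa\ge2^\theta$, this forces $j\le h/\theta$, and the count follows. Take the largest $j$ with $\eta(\kappa^j-1)\le f$. Then
$$f+\eta<\eta\kappa^{j+1}\le\kappa(\lfloor f\rfloor_\theta+\eta).$$
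Now take the smallest $j$ with $\eta(\kappa^j-1)\ge1-f$. Then
$$1-\lfloor f\rfloor_\theta+\eta\le\eta\kappa^j\le\kappa(1-f+\eta).\qquad\square$$

The next lemma adapts the method of [4] to (1).

*Lemma 2:* For each $m\ge1$ there is a function $U$, a nonincreasing left-continuous step function of the target in each state, with
$$U\le V_m,\qquad V_m\preceq_\kappa U.$$
From any $e$, a deterministic finite-memory policy hits the target within $m$ stages with probability at least $U(e)$. For rational data, $U$ and the policy are computable in time polynomial in the input length, $m$, $h$ and $1/\theta$.

*Proof:* Let $\theta'=\theta/(2m)$, $U_0=V_0$, $U_k=\lfloor TU_{k-1}\rfloor_{\theta'}$, and $U=U_m$. The two comparisons follow by induction from (1), Lemma 1, and $(1+\theta')^m\le\exp(\theta/2)\le\kappa$.

Also by induction, $U_k(i,\cdot)$ is nonincreasing and left-continuous, equals $1$ on $(-\infty,0]$, and vanishes beyond $kR$. It has at most $4h/\theta'$ jumps. Each jump is at $0$ or at a point $r+\beta z$, where $z$ is a jump of some $U_{k-1}(j,\cdot)$. Thus every jump is a multiple of $d^{-k}$ in $[0,kR]$. Sorting these candidate points and evaluating once in each resulting interval computes $U_k$. All numbers involved have polynomial length.

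The policy keeps a working target $y$, initially the true one. Suppose that $k\ge1$ stages remain, $y>0$, and $U_k(i,y)>0$. The policy raises $y$ to the largest $z$ with $U_k(i,z)=U_k(i,y)$, plays an action attaining $TU_{k-1}(i,z)$, and takes $(z-r)/\beta$ as its next working target. In all other cases it plays fixed actions from then on.

Since $U_k(i,y)\le TU_{k-1}(i,z)$, induction shows that the working target becomes nonpositive within $k$ stages with probability at least $U_k(i,y)$. The working target is never below the true one. Only the triple $(k,i,z)$ has to be remembered. □

### C. Long and Infinite Horizons

In this subsection $\beta<1$. The following arithmetic lemma is the core of the argument.

*Lemma 3:* Let $M,D\ge1$ be integers, and put
$$Q=d^M,\qquad\delta=\frac1{4d^2Q^2}.\tag{4}$$
Let $L\ge0$ be the least integer with $\beta^LD\le1$. Suppose that $y_0,\dots,y_{L+M}$ lie in a union of at most $M$ closed intervals of length $\delta$, and that $y_t=r_t+\beta y_{t+1}$ with integers $r_t$. If $y_0$ is rational with denominator at most $D$, then its denominator is at most $Q$.

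*Proof:* Fix $t\le L$. Two of the terms $y_t,\dots,y_{t+M}$ lie in the same interval. Call them $y_{t+s}$ and $y_{t+s+k}$, where $k\ge1$ and $s+k\le M$. The affine map
$$y\mapsto\sum_{l=0}^{k-1}\beta^lr_{t+s+l}+\beta^ky$$
sends $y_{t+s+k}$ to $y_{t+s}$. Its fixed point $c$ has denominator dividing $d^k-b^k$. Moreover,
$$|y_{t+s}-c|=\beta^k|y_{t+s+k}-c|\le\beta\big(|y_{t+s}-c|+\delta\big),$$
so $|y_{t+s}-c|\le d\delta$. Define
$$c_t=\sum_{l=0}^{s-1}\beta^lr_{t+l}+\beta^sc.$$
Its denominator divides $d^s(d^k-b^k)$, so it is at most $Q$. Also $|y_t-c_t|\le d\delta$.

For $t<L$, the rational number
$$c_t-r_t-\beta c_{t+1}=(c_t-y_t)-\beta(c_{t+1}-y_{t+1})$$
has denominator at most $dQ^2$ and absolute value at most $2d\delta<1/(dQ^2)$. It is therefore zero. Thus the $c_t$ satisfy the same recursion as the $y_t$, and
$$|y_0-c_0|=\beta^L|y_L-c_L|\le\frac{d\delta}{D}<\frac1{DQ}.$$
Distinct fractions with denominators at most $D$ and $Q$ differ by at least $1/(DQ)$. Hence $y_0=c_0$. □

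We can now remove the deadline from the optimality recursion.

***Theorem 1:*** Consider a finite model with integer rewards, rational $\beta=b/d<1$, and arbitrary real transition probabilities. Let $M=4Nh/\theta$. There is a set $H$ of at most $M$ unfinished hybrid states, whose targets are rational with denominators at most $d^M$, with the following properties.

i) For every integer $D\ge1$ there is an integer
$$n_0=O\!\left(\frac{M\log d+\log(RD)}{1-\beta}\right),$$
depending only on $M,\beta,R,D$, such that
$$V_\infty(e)\preceq_{\kappa^2}V_{n_0}(e)\tag{5}$$
for every $e\notin H$ whose target is rational with denominator at most $D$.

ii) If the probabilities are rational, then $H$ is computable in time polynomial in the length of the model, $h$, $1/\theta$ and $1/(1-\beta)$.

*Proof:* Take $Q,\delta,L$ as in Lemma 3. Let $m$ be the least integer with $\beta^m\Lambda\le\delta$, and put $n_0=m+L+M$. The bound on $n_0$ follows from $\beta^k\le\exp(-k(1-\beta))$ and $\Lambda/\delta\le4Rd^{2M+3}$.

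Let $U$ be given by Lemma 2 for the horizon $m$, and round it once more to $C=\lfloor U\rfloor_\theta$. Then $C\le V_m$ and $V_m\preceq_{\kappa^2}C$. The functions $C(i,\cdot)$ have at most $M$ jumps in total. The second rounding makes this count independent of $m$, so our choice of parameters is not circular.

Call $(i,y)$ *critical* if $y>0$ and $y\in[z,z+\delta]$ for some jump $z$ of $C(i,\cdot)$. Let $H$ consist of the critical states whose target is rational with denominator at most $Q$. Since $\delta<Q^{-2}$, each jump contributes at most one such state. Thus $|H|\le M$, and ii) follows from Lemma 2 and (F2).

We first show that $V_\infty\preceq_{\kappa^2}V_m$ at every noncritical state $(i,y)$. If $y\le0$, both values are $1$. Otherwise $C(i,\cdot)$ has no jump in $[y-\delta,y]$, and (2) gives
$$V_\infty(i,y)\le V_m(i,y-\delta)\preceq_{\kappa^2}C(i,y-\delta)=C(i,y)\le V_m(i,y).\tag{6}$$

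Next, suppose that every path of $k$ transitions from $e$ contains a noncritical state, possibly $e$ itself. We claim that
$$V_\infty(e)\preceq_{\kappa^2}V_{m+k}(e).\tag{7}$$
If $e$ is noncritical, this follows from (6) and $V_m\le V_{m+k}$. If $e$ is critical, then $k\ge1$ and every successor satisfies the hypothesis with $k-1$. Induction and Lemma 1 ii) give
$$V_\infty(e)=TV_\infty(e)\preceq_{\kappa^2}TV_{m+k-1}(e)=V_{m+k}(e).$$

Finally, let the target of $e$ have denominator at most $D$. If some path of $L+M$ transitions from $e$ contains only critical states, then Lemma 3 shows that $e\in H$. For $e\notin H$ we may therefore apply (7) with $k=L+M$, which proves (5). □

*Remark:* Take $h=1$. Then (5) gives $0\le V_n(e)-V_{n_0}(e)\le6\theta$ simultaneously for all $n_0\le n\le\infty$. Among the targets of denominator at most $D$, there are at most $4N/\theta$ exceptional pairs. The set $H$ depends on the transition probabilities, but $n_0$ and the bound on $|H|$ do not.

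### D. Enhanced DP-Algorithm

From now on all data are rational. To treat the exceptional states, let $H$ be any set of at most $M$ unfinished hybrid states with rational targets. Let $f$ assign a payoff in $[0,1]$ to each of their successors outside $H$. Starting in $H$, let $\sigma$ be the number of transitions until the first exit, and let $e^{\rm out}$ be the state then entered. Define
$$w^f_t(e)=\sup_\pi E_\pi[f(e^{\rm out});\ \sigma\le t],\qquad0\le t\le\infty.$$
The target cannot be hit before the exit. Conditioning at the exit therefore gives, on $H$,
$$V_n\le w_n^{V_\infty},\qquad V_\infty=w_\infty^{V_\infty}.\tag{8}$$
For the equality, continue with a nearly optimal policy after the exit.

*Lemma 4:* Let $f$ be rational and let $n_0\ge0$ be an integer. Put
$$\gamma=\frac\theta{12Mh},\qquad K=\frac{6(h+1/\theta)}{\gamma^2},\qquad n_1=\frac{n_0+1}\gamma+2K.$$
For $e\in H$ and $n_1\le n\le\infty$, one can compute $v\ge0$ and a finite-memory policy $\pi$ with
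$$E_\pi[f(e^{\rm out});\ \sigma\le n-n_0]\ge v,\qquad w^f_n(e)+\eta\le\kappa(v+\eta).$$
The time is polynomial in $M$, $h$, $1/\theta$ and the binary length of the data, including $n$. If $n=\infty$, then $v=w^f_\infty(e)$ and $\pi$ is deterministic.

*Proof:* The case $n=\infty$ is (F1). Let $n$ be finite, and write $w_l=w_l^f$.

We first show that $w_l$ changes slowly. We have $w_0=0$ and $w_{l+1}=Fw_l\ge w_l$, where $F$ maximizes the one-step expectation and uses $f$ outside $H$. For $\mu\ge1$, the inequality $w+\eta\le\mu(w'+\eta)$ implies $Fw+\eta\le\mu(Fw'+\eta)$. Hence
$$\Delta_l=\max_{e'\in H}\ \ln\frac{w_{l+1}(e')+\eta}{w_l(e')+\eta}$$
is nonincreasing in $l$. Bounding the maximum by the sum over $H$ and telescoping gives $\sum_l\Delta_l\le M\ln(2/\eta)\le Mh$. Thus $\Delta_l\le Mh/(l+1)$.

Put $t=n-n_0$ and $s=\lfloor(1-2\gamma)t\rfloor$. Then $n-s\le3\gamma n$ and $s\ge n/2$. Summing the bounds on $\Delta_l$ over $s\le l<n$ yields
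$$w_n(e)+\eta\le\exp(\theta/2)\,(w_s(e)+\eta).\tag{9}$$

We now replace the deadline by a random clock. After each stage, toss an independent coin with success probability $\lambda=K/((1-\gamma)t)$. Note that $\lambda<1$, because $t\ge2K$. Let $X$ be the stage of the $K$th success. We have $K=(1-\gamma)t\lambda$ and $s\lambda\le K/(1+\gamma)$. The Chernoff bounds give
$$P(X>t)=P(\mathrm{Bin}(t,\lambda)<K)\le\exp(-\gamma^2K/2),$$
$$P(X<s)\le P(\mathrm{Bin}(s,\lambda)\ge K)\le\exp(-\gamma^2K/6).$$
Both are at most $\exp(-h-1/\theta)\le\theta\eta/7$. Here we used $\exp(-h)\le\eta\exp(-1)$ and $\exp(-1/\theta)\le\theta\exp(-1)$.

Consider the problem of maximizing $E[f(e^{\rm out});\sigma\le X]$ while observing the coins. It is a finite MDP whose nonterminal states are an element of $H$ and a success count below $K$. By (F1) we compute its value $u$ at $e$ with count zero, and an optimal policy $\pi$. In the original model, $\pi$ tosses the coins privately, and plays fixed actions once the clock expires.

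Put $v=\max\{0,u-\theta\eta/7\}$. Discarding the event $X>t$ proves the first assertion. A policy that ignores the coins shows that $u\ge w_s(e)-P(X<s)$. Hence
$$w_s(e)+\eta\le(1+2\theta/7)(v+\eta).\tag{10}$$

To combine the estimates, we sharpen (9). Since $\gamma\le1/12$, we in fact have $s\ge3n/4$, so its exponent may be replaced by $4\gamma Mh=\theta/3$. With (10), the total factor is at most
$$\exp(\theta/3+2\theta/7)\le2^\theta\le\kappa,$$
because $13/21<\ln2$. □

Relative error also requires a lower bound on nonzero probabilities. The next lemma is proved in the Appendix.

*Lemma 5:* Let $\beta<1$, and let $x>0$ have denominator $D_0$. Put $\zeta=1/(D_0d^{2N+1})$, and let $\ell$ be the least integer with $\beta^\ell\Lambda<\zeta$.

i) Each of the numbers $V_n(i,x)$, for $n\le\infty$, and $1-V_\infty(i,x)$ is either zero or at least $p_*^{\ell+N}$.

ii) In time polynomial in the input length and $1/(1-\beta)$, one can decide whether $V_\infty(i,x)=1$ and, if so, construct a deterministic finite-memory policy that hits the target almost surely.

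The algorithm receives $e=(i,x)$ with $x>0$, a deadline $n$, and $\varepsilon\in(0,1)$. If $\beta=1$, we require $n<\infty$ and read $1/(1-\beta)$ as $\infty$.

**Step 1)** Set $\theta=1/\lceil20/\varepsilon\rceil$. If $n\le1/(1-\beta)$, take the least $h$ with $\eta\le p_*^n$, and return the value $U(e)$ and the policy of Lemma 2 for the horizon $n$.

**Step 2)** Otherwise take the least $h$ with $\eta\le p_*^{\ell+N}$. If $n=\infty$ and $V_\infty(e)=1$, return $1$ and the policy of Lemma 5.

**Step 3)** Compute $H$ and $n_0$ from Theorem 1 with $D=\max\{D_0,d^{M+1}\}$, and compute $n_1$ from Lemma 4. If $n<n_1$, return the output of Lemma 2 for the horizon $n$.

**Step 4)** Compute $U$ from Lemma 2 for the horizon $n_0$. If $e\notin H$, return $U(e)$ and its policy.

**Step 5)** If $e\in H$, apply Lemma 4 with $f=U$. Return its number $v$ and its policy, followed after the exit by the policy belonging to $U$.

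***Theorem 2:*** Consider a finite model with rational data and rewards of either sign. Let $x>0$ and $\varepsilon\in(0,1)$ be rational, and let $n\ge1$ be infinite or given in binary. Assume that $\beta<1$ or $n<\infty$. The deterministic algorithm above returns a rational $v$ and a finite-memory policy $\pi$, possibly randomized, with the following properties.

i) $(1-\varepsilon)V_n(i,x)\le v\le P_\pi(\tau(x)\le n)\le V_n(i,x)$.

ii) If $n=\infty$, then $\pi$ is deterministic, and also $1-v\le(1+\varepsilon)(1-V_\infty(i,x))$.

iii) The running time, and hence the size of $\pi$, is polynomial in the input length, $1/\varepsilon$ and $\min\{n,1/(1-\beta)\}$.

*Proof:* An output in Step 2 is exact. In the other cases, $v\le P_\pi(\tau(x)\le n)$ by Lemmas 2 and 4. In particular, an exit by stage $n-n_0$ in Step 5 leaves the $n_0$ stages that the second policy needs.

We claim that
$$V_n(e)+\eta\le\kappa^4(v+\eta),\tag{11}$$
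and that $V_\infty(e)\preceq_{\kappa^3}v$ when $n=\infty$. In Steps 1 and 3 the deadline is finite, and (11) follows from Lemma 2.

For the remaining steps, Theorem 1 and Lemma 2 give $V_\infty\preceq_{\kappa^3}U$ at every state outside $H$ whose target has denominator at most $D$. Since $V_n\le V_\infty$, this settles Step 4. Successors of states in $H$ have denominators at most $bd^M\le D$, so the comparison also holds at every exit state. By (8) and Lemma 1,
$$V_n(e)\le w_n^{V_\infty}(e)\preceq_{\kappa^3}w_n^U(e)\qquad(e\in H).$$
Lemma 4 now proves the claim in Step 5.

Our choice of $\theta$ gives $\kappa^4\le1+\varepsilon/2$. If $V_n(e)=0$, then $v=0$. Otherwise $V_n(e)\ge\eta$. In Step 1 this holds because some hitting path has length at most $n$, and in later steps it holds by Lemma 5. Then (11) gives
$$V_n(e)-v\le\tfrac\varepsilon2(v+\eta)\le\varepsilon V_n(e),$$
which proves i).

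If $n=\infty$ and the algorithm passes Step 2, then $G=1-V_\infty(e)\ge\eta$ by Lemma 5. The second inequality in (3) gives
$$1-v\le G+\tfrac\varepsilon2(G+\eta)\le(1+\varepsilon)G.$$
No coins are used in this case, so ii) follows.

Step 1 takes time polynomial in the input length, $n$ and $1/\varepsilon$. After Step 1, the numbers $\ell$, $h$, $M$, $\log D$, $n_0$, $K$ and $n_1$ are, in this order, bounded by polynomials in the input length, $1/\varepsilon$ and $1/(1-\beta)$. The time bounds in Theorem 1 and Lemmas 2, 4 and 5 give iii). □

## III. Application

### A. Thresholds on the Total Reward

Let $\beta<1$ and $W_\infty=\lim_kW_k$. The criteria of [2], [3] and [6] concern $W_\infty$. In particular, the optimal probability of remaining solvent with interest is a value of the form $\sup_\pi P_\pi(W_\infty\ge x)$ [6, Proposition 4].

*Corollary 1:* For a finite model with rational data, $\beta<1$ and rational $x$, each of
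$$\sup_\pi P_\pi(W_\infty>x),\qquad\sup_\pi P_\pi(W_\infty\ge x),$$
and one minus each of them, can be approximated within relative error $\varepsilon$. The time is polynomial in the input length, $1/\varepsilon$ and $1/(1-\beta)$.

*Proof:* We express both quantities as values $V_\infty$ and apply Theorem 2. If the resulting target is nonpositive, the value is $1$.

For the first quantity, add $R+1$ to every reward. The new partial sums increase strictly. They reach $x+(R+1)/(1-\beta)$ in finite time exactly when $W_\infty>x$.

For the second, let $g$ be the unique solution of
$$g(i)=\max_a\min_{(j,r)}\{r+\beta g(j)\},\tag{12}$$
where the minimum is over the outcomes of $a$. It satisfies $|g|\le\Lambda$ and is computable within the stated time (see the Appendix). Replace each reward by $\rho=r+\beta g(j)-g(i)$, and the initial target by $x-g(i_1)$. If $x_t$ is the original remaining target, the new one is $z_t=x_t-g(i_t)$. Since $x-W_{t-1}=\beta^{t-1}x_t$, we have $W_\infty\ge x$ whenever $z_t$ is bounded above. Conversely, $W_\infty\ge x$ implies $z_t\le2\Lambda$ for all $t$.

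Once $z_t\le0$, the actions attaining (12) give $\rho\ge0$ and keep $z$ nonpositive. Thus the second quantity is at least the new hitting value.

For the reverse inequality, fix a policy. Every action has an outcome with $\rho\le0$. For each $\xi>0$ there is therefore a $k$ such that, whenever $z_t\ge\xi$, the conditional probability of $z_{t+k}>2\Lambda$ is at least $p_*^k$. Lévy's zero–one law, applied to the event $\{\sup_t z_t>2\Lambda\}$, shows that $\limsup z_t\le0$ almost surely on $\{W_\infty\ge x\}$.

Suppose that such a path had $z_t>0$ for all $t$. Then $z_t\to0$, and so $\rho_t=z_t-\beta z_{t+1}\to0$. There are finitely many rewards, so $\rho_t=0$ eventually. But then $z_{t+1}=z_t/\beta$ eventually, a contradiction. Hence the new target is hit almost surely on $\{W_\infty\ge x\}$. □

### B. Example

Take $\beta=1/2$, two states, one action, and $0<\alpha<1$. State 2 is absorbing and pays $0$. State 1 pays $1$ and repeats with probability $1-\alpha$. Otherwise it moves to state 2, paying $3$ or $0$ with probability $\alpha/2$ each.

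The remaining target $2$ is unchanged until state 1 is left. Thus
$$V_n(1,2)=\tfrac12\big(1-(1-\alpha)^n\big),\qquad V_\infty(1,2)=\tfrac12.$$
A deviation from this target doubles at each repetition, so for integers $k\ge0$,
$$V_\infty(1,2+2^{-k})\le(k+1)\alpha,\qquad V_\infty(1,2-2^{-k})\ge1-(k+1)\alpha.$$

The number $1/\alpha$ can be exponential in the input length. In that case, truncation at any polynomial horizon gives almost $0$. Shifting the target by $2^{-k}$, with $k$ polynomial, gives almost $0$ or almost $1$. All of these miss the true value $1/2$. The exit problem for $H=\{(1,2)\}$ recovers it from the single equation $w=(1-\alpha)w+\alpha/2$.

## IV. Results and Interpretations

The order $N/\theta$ of the number of exceptions in the remark after Theorem 1 is optimal. Add to the example $N-2$ states, each of which moves to state 1 with a reward uniform on $\{0,\dots,k-1\}$. At each new state and each target in $\{1,\dots,k\}$, we have
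$$V_\infty-V_{n_0}\ge\frac{(1-\alpha)^{n_0}}{2k}.$$
If $n_0$ does not depend on $\alpha$, this exceeds $1/(4k)$ for small $\alpha$. For $\theta\le1/24$ and $k=\lfloor1/(24\theta)\rfloor$, there are then $(N-2)k$ pairs with error greater than $6\theta$.

The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless all #P functions are computable in polynomial time. This follows from a knapsack reduction (compare [6]). Given positive integers $a_1,\dots,a_n$, let stage $t$ pay $0$ or $a_t\beta^{1-t}$ with equal probabilities. Then $2^nV_n$ counts the subsets of total weight at least $x$, and accuracy $\varepsilon=2^{-n-2}$ determines this count.

## V. Conclusion

For finite rational models with a fixed $\beta<1$, the optimal hitting probability can be approximated at the exact target, for every deadline, in fully polynomial time. The recursion of [1] needs to be run only for polynomially many stages, and the remaining dependence on the deadline is confined to one small finite MDP.

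The results have three limitations. Like the algorithms of [1], and unlike its optimality equation, they require a finite model. The policies are nearly optimal, and we do not claim that they are optimal. Finally, the running time is polynomial in $1/(1-\beta)$ and not in its logarithm, so for $\beta=1$ we obtain only a bound polynomial in $n$.

## Appendix

We prove Lemma 5. Let $y^+,y^-:S\to[0,\Lambda]$ be the unique fixed points of the $\beta$-contractions given by
$$y^+(i)=\max\Big\{0,\ \max_a\max_{(j,r)}\big(r+\beta y^+(j)\big)\Big\},$$
$$y^-(i)=\max\Big\{0,\ \max_a\min_{(j,r)}\big(r+\beta y^-(j)\big)\Big\}.$$

Following attaining choices from any state, we reach a state of value zero or repeat a state within $N$ steps. As in Lemma 3, each value is therefore rational with denominator at most $d^N$. Iterating the contraction to accuracy $d^{-2N}/3$ and applying (F2) computes it exactly, as in [11]. The time is polynomial in the input length and $1/(1-\beta)$. The same argument applies to (12).

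The denominator bound has two consequences. First, $x-y^\pm(i)$ is zero or has absolute value at least $\zeta$. Second, the same is true of $x'-y^-(j)$ for every successor $(j,x')$ of a state $(i',y^-(i'))$.

*The hitting probability.* Every transition from $(i,x)$ to $(j,x')$ satisfies
$$x'-y^+(j)\ge\big(x-y^+(i)\big)/\beta.$$
There are three cases.

- If $x>y^+(i)$, the target stays above $y^+\ge0$ and is never hit.
- If $x<y^+(i)$, follow attaining transitions. While the target is positive, its distance below $y^+$ is multiplied by $1/\beta$ at each step and is less than $\Lambda$. This path hits within $\ell$ steps.
- If $x=y^+(i)$, every hitting path keeps its target equal to $y^+$. A shortest one repeats no state, so its length is at most $N$.

If $V_n(i,x)>0$, a shortest hitting path thus has length at most $\min\{n,\ell+N\}$. Playing its actions gives $V_n(i,x)\ge p_*^{\ell+N}$.

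*The risk.* Call a hybrid state $(j,y)$ *low* if $y\le0$ or $y<y^-(j)$, *high* if $y>y^-(j)$, and a *border state* if $y=y^-(j)>0$.

At an unfinished low state, an action attaining $y^-$ multiplies the distance below $y^-$ by at least $1/\beta$, whatever the outcome. These actions therefore hit the target surely.

At a high state, every action has an outcome that multiplies the distance above $y^-$ by at least $1/\beta$. Suppose that this distance is at least $\zeta$. Then $\ell$ such outcomes in succession keep the target positive and carry it beyond $\Lambda$, after which it cannot be hit. The risk is thus at least $p_*^\ell$.

It remains to consider the set $B$ of border states, which has at most $N$ elements. By (8), $V_\infty$ on $B$ is the value of the exit problem from $B$ with payoff $V_\infty$. Fix an optimal deterministic stationary policy for that problem, using (F1). If the risk is positive, then under this policy the process can reach either a high state or a border state from which it never exits. Otherwise it would exit to a low state almost surely. A shortest path to such a state has length at most $N$, and every high exit state lies at least $\zeta$ above $y^-$. The risk is therefore at least $p_*^{N+\ell}$. This completes part i).

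The same argument shows that a border state has $V_\infty=1$ exactly when the exit problem with payoff $\mathbf 1\{\text{low}\}$ has value $1$. By (F1), we can test this and find a policy in polynomial time. After the exit, or from the start if the initial state is low, we play the actions attaining $y^-$. This proves part ii). □
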